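# Optimal Modewise Tensor Sketching with One Shared Hadamard Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Woodruff and Zandieh (2022) sketch the $q$ modes of a tensor with subsampled randomized Hadamard transforms that share one diagonal of random signs, so that a single fast transform serves every mode. Their guarantee is restricted to structured inputs and depends on a condition number. We determine what this sharing costs on arbitrary tensors.

For mode dimension $d\ge q/\epsilon^2$, shared signs preserve norms up to $1\pm\epsilon$ with $\Theta(\sqrt{qd}/\epsilon)$ rows per mode, and with no fewer. If the signs are replaced by complex phases, the answer drops to $\Theta(q/\epsilon^2)$. This is optimal among all modewise sketches, including dense and independent ones.

We also prove a high-probability subspace embedding theorem for shared phases. It gives an oblivious spectral approximation of the degree-$q$ polynomial kernel on $n$ points in time $\widetilde O(nd+q^2s_\lambda n/\epsilon^2)$, where $s_\lambda$ is the statistical dimension. Earlier algorithms with leading term $nd$ were either quadratic in $n$, or quadratic in $s_\lambda$ with an additional condition number term.

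## 1 Introduction

Regression and PCA with the degree-$q$ polynomial kernel operate on the Gram matrix $K=\Phi^\top\Phi$ of $\Phi=X^{\otimes q}$. The columns of $\Phi$ are the $q$-fold tensor powers of the columns of a dataset $X\in\mathbb R^{d\times n}$. Since $\Phi$ has $d^q$ rows, one looks for a short matrix $Z$ such that $Z^\top Z$ is an *$(\epsilon,\lambda)$-spectral approximation* to $K$:

$$\frac{K+\lambda I}{1+\epsilon}\preceq Z^\top Z+\lambda I\preceq\frac{K+\lambda I}{1-\epsilon}.\tag{1}$$

The number of rows needed is governed by the statistical dimension $s_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$.

A common first step is a *modewise sketch*: a Kronecker product $S_1\times\cdots\times S_q$ of $m\times d$ matrices, which maps $x^{\otimes q}$ to $S_1x\otimes\cdots\otimes S_qx$. With independent factors, every data point must be processed $q$ times. To avoid this, Woodruff and Zandieh (2022) use subsampled randomized Hadamard transforms (SRHTs)

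$$S_c=\frac1{\sqrt m}P_cHD,\qquad c=1,\dots,q.\tag{2}$$

The sampling matrices $P_c$ are independent, but the diagonal sign matrix $D$ is common to all modes. Thus $HDx$ is computed once.

Their Lemma 4.1 treats matrices of the form $X^{\otimes q}(\Sigma\otimes M)^\top$, where $M$ is positive definite with condition number $\kappa$. It shows that the Frobenius norm is preserved with probability $1-\delta$ for $m=O\big((\epsilon^{-2}+\kappa/\epsilon)\,q\,\delta^{-1}\log n\big)$. They interpret the term involving $\kappa$ as the cost of correlating the sketches, and it persists in their final running time.

### 1.1 Our Main Results

- The sketch (2) is defined on all tensors, and it makes sense for diagonals other than signs. This suggests the following question.

  *How many rows does a shared diagonal cost on an arbitrary tensor, and does the cost come from the sharing or from the signs?*

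  It comes entirely from the signs. Let the entries of $D$ be random $r$-th roots of unity. For $q\ge2$, $d\ge q/\epsilon^2$ and a sufficiently small constant failure probability, Theorems 3.2 and 3.3 give the following bounds, with absolute constants.

  | Sketch | Rows per mode |
  |---|---|
  | Shared signs, $r=2$ | $\Theta(\sqrt{qd}/\epsilon)$ |
  | Shared phases, $r>\min(q,\log_2d)$ | $\Theta(q/\epsilon^2)$ |
  | Any modewise sketch | $\Omega(q/\epsilon^2)$ |

  Signs reach only the geometric mean of the original and the optimal dimension, while phases reach the optimum. For intermediate $r$ the additional cost scales as $(d/\epsilon^2)^{1/r}$. There our bounds are tight in $d$ and $\epsilon$, but leave a gap of $q^{1-1/r}$.

- Spectral approximation requires a whole subspace to be preserved.

  *Does one shared transform give a subspace embedding of size linear in the statistical dimension?*

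  Theorem 3.5 shows that $m=O\big(q\,s_\lambda\epsilon^{-2}\log^2(qdn/\delta)\big)$ suffices with shared phases. No tensor structure is assumed of the input.

- Theorem 4.2 applies this to the polynomial kernel. Up to logarithmic factors, the comparison with earlier algorithms whose leading term is $nd$ is as follows.

  | Method | Rows of $Z$ | Time |
  |---|---|---|
  | Song et al. (2021) | $n/\epsilon^2$ | $nd+q^2n^2/\epsilon^2$ |
  | Woodruff and Zandieh (2022) | $s_\lambda/\epsilon^2$ | $nd+q^8s_\lambda^2n/\epsilon^4+q^3n\sqrt{\lVert K\rVert/\lambda}$ |
  | Theorem 4.2 | $s_\lambda/\epsilon^2$ | $nd+q^2s_\lambda n/\epsilon^2$ |

  Section 5 extends the result to generalized polynomial kernels and the Gaussian kernel.

- Woodruff and Zandieh ask whether their construction has a sparse analogue. Theorem 3.4 rules out the most direct one. A single matrix used in all modes needs $\Omega(q/\log 2m)$ nonzeros per column, even with complex entries and $\kappa=1$. We do not rule out more general constructions, and our running times involve $nd$ rather than $\operatorname{nnz}(X)$.

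### 1.2 Our Techniques

- A shared sign cancels when it occurs twice. Hence $\sum_ie_i\otimes e_i$ is unaffected by $D$, and it remains diagonal after the Hadamard transforms. Independent samples in the two modes then tend to miss it.

  With phases of order $r>q$, two entries of a tensor receive the same random multiplier only if their indices are rearrangements of each other. This can still inflate a marginal on $k$ modes by a factor $k!$. However, that marginal enters the variance with weight $m^{-k}$, and there are at most $q^k/k!$ sets of $k$ modes. The factorials cancel, leaving a geometric series in $q/m$.

- For signs, the same count gives $m=O(q\sqrt d/\epsilon)$. To gain the remaining factor $\sqrt q$, we use the fact that one mode cannot be in the state $\sum_ie_i\otimes e_i$ with many other modes at once.

- For the subspace embedding, we sample the modes one at a time, which produces a matrix martingale. The difficulty is that no fresh diagonal is available to flatten the next mode. We show by a moment computation that the flatness created at the start survives all $q$ rounds of sampling.

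### 1.3 Related Work

Ahle et al. (2020) gave oblivious embeddings of the polynomial kernel with polynomial dependence on $q$, and Woodruff and Zandieh (2020) gave a sampling algorithm. In both, the input size is multiplied by a power of $q$. Song et al. (2021) removed this factor by first embedding the span of all $n$ points. Recursive Nyström sampling (Musco and Musco, 2017) multiplies the input size by $s_\lambda$. The exact leverage score sampler of Bharadwaj et al. (2023) is quadratic in $n$. The fast Fourier features of Mahabadi et al. (2026) come with guarantees for individual kernel values.

Kronecker and modewise Johnson–Lindenstrauss maps with independent randomness in each mode are studied by Jin et al. (2019), Iwen et al. (2019) and Bamberger et al. (2021).

Roots of unity were used to cancel unwanted terms in sketches by Ganguly (2004). Wacker et al. (2022) and Sharma et al. (2026) use complex weights, independent across modes, to lower the variance of polynomial sketches from order $3^q$ to order $2^q$. Here complex weights have a different role: they allow the modes to share their randomness.

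Our expansion of the variance over sets of modes follows Woodruff and Zandieh (2022), who also noted that the identity tensor obstructs the reuse of a real sketch. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

We write $\times$ for the Kronecker product and $\otimes$ for the column-wise tensor product. The two agree on vectors. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. Throughout, $\epsilon,\delta\in(0,1)$, and $\widetilde O$ hides factors polylogarithmic in the parameters. Running times count complex arithmetic operations.

By padding, $d$ is a power of two. We identify $[d]$ with $\mathbb F_2^{\log_2d}$ and let $H_{a,i}=(-1)^{\langle a,i\rangle}$.

**Definition 2.1 (Shared SRHT).** Fix $r\ge2$. Let $D=\operatorname{diag}(z_1,\dots,z_d)$, where the $z_i$ are independent uniform $r$-th roots of unity. Let $P_c$ select rows $J_{c,1},\dots,J_{c,m}$, where all these indices are uniform in $[d]$ and independent of each other and of $D$. The *shared SRHT* is $S=S_1\times\cdots\times S_q$, with $S_c$ as in (2). We speak of *signs* if $r=2$, and of *phases* if $r>\min(q,\log_2d)$.

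A random matrix $S$ is an *$(\epsilon,\delta)$-norm estimator* if every fixed matrix $U$ satisfies $\|SU\|_F^2\in(1\pm\epsilon)\|U\|_F^2$ with probability at least $1-\delta$.

We use two published inequalities.

**Lemma 2.2 (Ricard and Xu, 2016).** Let $f$ be a complex random variable, $\mathcal F$ a $\sigma$-algebra, and $p\ge2$. Then
$$\|f\|_p^2\le\|\mathbb E[f|\mathcal F]\|_p^2+(p-1)\|f-\mathbb E[f|\mathcal F]\|_p^2.$$

**Lemma 2.3 (Matrix Freedman inequality; Tropp, 2011).** Consider a Hermitian $n\times n$ martingale that starts at $0$ and has increments of norm at most $R$. Suppose its predictable quadratic variation has norm at most $v$. Then its final value has norm at least $\epsilon$ with probability at most $2n\exp\big(-\frac{\epsilon^2/2}{v+R\epsilon/3}\big)$.

The following two consequences are proved in Appendix A. The first is a form of hypercontractivity that is uniform in $r$. The classical versions are due to Bonami (1970) for signs and Bayart (2002) for the circle.

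**Lemma 2.4.** Let $g$ be a finite sum of squared moduli of polynomials of degree at most $k$ in independent uniform $r$-th roots of unity. For every $t\ge1$,
$$\|g\|_t\le(2t)^k\,\mathbb Eg\qquad\text{and}\qquad\Pr\big[g>(2et)^k\,\mathbb Eg\big]\le e^{-kt}.$$

**Lemma 2.5 (Repeated sampling).** Let $Z_0$ be a fixed $n\times n$ positive semidefinite (PSD) matrix with $\|Z_0\|\le1$ and $\operatorname{tr}Z_0\le s$, where $s\ge1$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_q$ be a filtration.

Suppose that $Z_c$ is the average of $m$ PSD matrices that are $\mathcal F_c$-measurable and, given $\mathcal F_{c-1}$, i.i.d. with mean $Z_{c-1}$. Let $\mathcal G_c\in\mathcal F_{c-1}$ be an event on which these matrices have trace at most $b$.

If $m\ge5qbt/\epsilon^2$, then with probability at least $1-4ne^{-t}$, every $c$ for which $\mathcal G_1,\dots,\mathcal G_c$ hold satisfies
$$\|Z_c-Z_0\|\le\epsilon\qquad\text{and}\qquad\operatorname{tr}Z_c\le2s.$$

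## 3 SRHT Sketches with a Shared Diagonal

All of our upper bounds are expressed through
$$\Delta=\begin{cases}1&\text{if }r>q,\\ 1+d/q&\text{if }r=2\le q,\\ d&\text{otherwise,}\end{cases}\qquad\qquad F(y)=y+(y\Delta)^{1/r}\quad(y\ge1).$$
For phases, $F(y)=O(y)$. For signs, $qF(y)=O(qy+\sqrt{qdy})$.

### 3.1 Marginals of the Row Norms

Fix $U\in\mathbb C^{d^q\times n}$. For $j\in[d]^q$, let $y_j$ be row $j$ of $(HD)^{\times q}U$. We write $\mathbb E_j$ for the uniform average over $j$. Put $\xi_c(a)=\frac dm\,|\{u:J_{c,u}=a\}|$. Since $HD/\sqrt d$ is unitary,

$$U^*U=\mathbb E_j\,[y_j^*y_j],\qquad(SU)^*(SU)=\mathbb E_j\Big[y_j^*y_j\prod_{c=1}^q\xi_c(j_c)\Big].\tag{3}$$

For $A\subseteq[q]$ and $a\in[d]^A$, define
$$g_A(a)=\mathbb E_j\big[\|y_j\|_2^2\ \big|\ j_A=a\big],\qquad G_A=\max_a\ \mathbb E_D\,g_A(a).$$

By unitarity in the modes outside $A$, the number $g_A(a)$ is the squared Frobenius norm of $U$ after each mode $c\in A$ is contracted with the row $H_{a_c,\star}D$. Lemma 2.4 therefore applies to it with $k=|A|$. The next lemma is the estimate behind both upper bounds.

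**Lemma 3.1.** For every $c\in[q]$ and $1\le k\le q$,
$$\sum_{A\ni c,\ |A|=k}G_A\le6^kq^{k-1}\Delta^{\lfloor k/r\rfloor}\|U\|_F^2.$$

### 3.2 Norm Estimation

**Theorem 3.2.** The shared SRHT satisfies $\mathbb E\|SU\|_F^2=\|U\|_F^2$ for every $U$, and
$$\operatorname{Var}\|SU\|_F^2\le\|U\|_F^4\sum_{k=1}^q\Big(\frac{96q}m\Big)^k\Delta^{\lfloor k/r\rfloor}.$$
It is an $(\epsilon,\delta)$-norm estimator whenever $m\ge768\,q\,F\big(1/(\epsilon^2\delta)\big)$.

For constant $\delta$, this is $O(q/\epsilon^2)$ rows with phases and $O(q/\epsilon^2+\sqrt{qd}/\epsilon)$ rows with signs. Appendix B contains the proofs of Lemma 3.1 and Theorem 3.2.

### 3.3 Lower Bounds

**Theorem 3.3.** There is an absolute constant $\delta_0\in(0,1/2)$ for which the following holds. Let $\epsilon\le1/4$ and $d\ge q/\epsilon^2$.

1. Let $S_1,\dots,S_q\in\mathbb C^{m\times d}$ have any joint distribution. If $S_1\times\cdots\times S_q$ is an $(\epsilon,1/2)$-norm estimator, then $m\ge q/(72\epsilon^2)$.
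2. If $2\le r\le q$ and the shared SRHT is an $(\epsilon,\delta_0)$-norm estimator, then $m\ge\frac1{216}(qd/\epsilon^2)^{1/r}$.

Both bounds hold even if the guarantee is required only for real vectors.

The proof is in Appendix C. Its hard tensors need not be symmetric, so we record two examples showing that signs also fail on self-tensor products. Both examples remain valid for sampling without replacement.

**The condition number is necessary for signs.** Take $q=2$, $X=I_d$, $\Sigma=\mathbf 1^\top$ and $M=(I+\mathbf 1\mathbf 1^\top)^{1/2}$, so that $\kappa=\sqrt{d+1}$. The matrix $U=X^{\otimes2}(\Sigma\otimes M)^\top$ satisfies
$$\|U\|_F^2=2d,\qquad\|SU\|_F^2=d+\Big\|S\sum_ie_i\otimes e_i\Big\|_2^2.$$
The last term vanishes unless $P_1$ and $P_2$ select a common row, which has probability at most $m^2/d$. Thus $m=\Omega(\kappa)$ is necessary in Lemma 4.1 of Woodruff and Zandieh (2022).

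**Signs fail in every degree.** Let $T$ be the symmetrization of $(\sum_ie_i\otimes e_i)^{\otimes\lfloor q/2\rfloor}$, with an extra standard basis vector as a factor if $q$ is odd. It is a nonzero symmetric tensor, so it has the form $X^{\otimes q}v$. With signs, $ST=0$ unless $P_1$ or $P_2$ has a row in common with another $P_c$. This has probability at most $2qm^2/d$, so $m=\Omega(\sqrt{d/q})$ is necessary for every $q\ge2$.

Complex entries do not help a sparse matrix in the same way. The next result is also proved in Appendix C.

**Theorem 3.4.** Let $R\in\mathbb C^{m\times d}$ be a random matrix with at most $\zeta$ nonzeros per column, where $d\ge40m\zeta$. Suppose that every fixed real $X$ satisfies $\|(RX)^{\otimes q}\|_F^2\in(1\pm\frac12)\|X^{\otimes q}\|_F^2$ with probability at least $9/10$. Then $\zeta=\Omega(q/\log2m)$.

### 3.4 Subspace Embeddings

**Theorem 3.5.** There is an absolute constant $C$ for which the following holds. Let $U\in\mathbb C^{d^q\times n}$ satisfy $\|U\|\le1$ and $\|U\|_F^2\le s$, where $s\ge1$. Put $t=\lceil\ln(10qdn/\delta)\rceil$. If
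$$m\ge C\,q\,t^2\,F(s/\epsilon^2),$$
then with probability at least $1-\delta$ the shared SRHT satisfies
$$\|(SU)^*(SU)-U^*U\|\le\epsilon\qquad\text{and}\qquad\|SU\|_F^2\le2s.$$
In particular, $m=O(qst^2/\epsilon^2)$ suffices for phases.

The proof is in Appendix D.

## 4 High Degree Polynomial Kernels

After the shared SRHT, a data point is a tensor product of $q$ vectors of length $m$. We merge them with the TensorSRHT of Ahle et al. (2020),
$$R=\frac1{\sqrt m}P\,(H'D'\times H'D'')\in\mathbb R^{m\times m^2}.$$
Here $H'$ is the $m\times m$ Hadamard matrix, $D'$ and $D''$ are independent sign diagonals, and $P$ selects $m$ independent uniform rows. Computing $R(v\otimes w)$ takes $O(m\log m)$ time.

**Algorithm 1.** The linear map $\Pi_q:\mathbb C^{d^q}\to\mathbb C^m$, applied to $x^{\otimes q}$.

*Setup, common to all points:* draw a shared SRHT with $r>q$, and independent TensorSRHTs $R_2,\dots,R_q$.

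1. Compute $h=HDx$.
2. Set $w_c=P_ch/\sqrt m$ for $c=1,\dots,q$.
3. Set $v_1=w_1$, and $v_c=R_c(v_{c-1}\otimes w_c)$ for $c=2,\dots,q$.
4. Return $v_q$.

Step 1 takes $O(d\log d)$ time. The remaining steps take $O(qm\log m)$ time.

**Lemma 4.1.** For every $s\ge1$ there is a power of two $m=\widetilde O(qs/\epsilon^2)$ with the following property. Let $U\in\mathbb C^{d^q\times n}$ satisfy $\|U\|\le1$ and $\|U\|_F^2\le s'$, where $1\le s'\le s$. Then with probability at least $1-\delta$,
$$\|(\Pi_qU)^*(\Pi_qU)-U^*U\|\le\epsilon\qquad\text{and}\qquad\|\Pi_qU\|_F^2\le4s'.$$

**Theorem 4.2.** Let $K$ be the degree-$q$ polynomial kernel matrix of $X\in\mathbb R^{d\times n}$. Let $\lambda>0$, and suppose that a bound $s\ge\max(s_\lambda,1)$ is given. An oblivious real linear sketch of $X^{\otimes q}$ produces a matrix $Z$ with $\widetilde O(s/\epsilon^2)$ rows that satisfies (1) with probability at least $1-\delta$. The running time is
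$$O(nd\log d)+\widetilde O(q^2sn/\epsilon^2).$$

Both statements are proved in Appendix E. The hidden factors do not depend on $\|K\|/\lambda$.

**Remark on leverage score sampling.** Shared phases also improve the row sampler of Woodruff and Zandieh (2022). Their Algorithm 3 uses $\kappa$ only to set the size of the shared SRHT. It needs that sketch, and its restrictions to suffixes of the modes, to be $(\frac1{80q},\frac1{20})$-norm estimators. By Theorem 3.2, phases achieve this with $O(q^3)$ rows.

The sketches they apply afterwards are real linear maps, and their Frobenius norm guarantees extend to a complex matrix $Y$ by considering $[\operatorname{Re}Y,\operatorname{Im}Y]$. With the rest of their proof unchanged, the term involving $\sqrt{\|K\|/\lambda}$ disappears from their Theorem 4.3.

## 5 Generalization to Other Kernels

Following Woodruff and Zandieh (2022), a *generalized polynomial kernel* of degree $q$ is a matrix $K=\Phi^\top\Phi$ with
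$$\Phi=\bigoplus_{j=0}^q\alpha_jX^{\otimes j}\operatorname{diag}(v),\qquad\alpha\in\mathbb R^{q+1},\ v\in\mathbb R^n.$$
The same vector $HDx$ can serve all the degrees.

**Theorem 5.1.** Let $K$ be a generalized polynomial kernel of degree $q$, and let $s\ge\max(s_\lambda,1)$ be given. In time $\widetilde O(nd+q^3sn/\epsilon^2)$, one can compute a matrix $Z$ with $\widetilde O(s/\epsilon^2)$ rows that satisfies (1) with probability at least $1-\delta$.

**Corollary 5.2 (Gaussian kernel).** Let $K_{ij}=e^{-\|x_i-x_j\|_2^2/2}$, where $\|x_i\|_2^2\le\rho$ for all $i$ and $\rho\ge1$. The conclusion of Theorem 5.1 holds with running time $\widetilde O(nd+\rho^3sn/\epsilon^2)$. Here the hidden factors include powers of $\log(2+n/(\epsilon\lambda))$.

The proofs are in Appendix E. For comparison, the bound of Woodruff and Zandieh (2022) is $\widetilde O\big(nd+\rho^8s_\lambda^2n/\epsilon^4+\rho^3n\sqrt{\|K\|/\lambda}\big)$, and that of Song et al. (2021) is $\widetilde O(nd+\rho^3n^2/\epsilon^2)$.

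## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
- S. Bamberger, F. Krahmer, R. Ward. Johnson–Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.
- F. Bayart. Hardy spaces of Dirichlet series and their composition operators. Monatsh. Math., 2002.
- V. Bharadwaj, O. Malik, R. Murray, L. Grigori, A. Buluç, J. Demmel. Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition. arXiv:2301.12584, 2023.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.
- S. Ganguly. Estimating frequency moments of data streams using random linear combinations. RANDOM, 2004.
- M. Iwen, D. Needell, E. Rebrova, A. Zare. Lower memory oblivious (tensor) subspace embeddings with fewer random bits. arXiv:1912.08294, 2019.
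- S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. Israel J. Math., 2004.
- R. Jin, T. Kolda, R. Ward. Faster Johnson–Lindenstrauss transforms via Kronecker products. arXiv:1909.04801, 2019.
- A. Kay, D. Kaszlikowski, R. Ramanathan. Optimal cloning and singlet monogamy. Phys. Rev. Lett., 2009.
- S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
- J. Nelson, H. Nguyen. Sparsity lower bounds for dimensionality reducing maps. STOC, 2013.
- É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Ann. Probab., 2016.
- A. Sharma, M. Khan, R. Pratap, K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.
- Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. ICML, 2021.
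- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- J. Wacker, R. Ohana, M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. arXiv:2202.02031, 2022.
- D. Woodruff, A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. ICML, 2020.
- D. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML, 2022. arXiv:2202.04515.

## A Preliminary Concentration Results

**Proof of Lemma 2.4.** Let $f$ have degree at most $k$. Reducing exponents modulo $r$, write $f=\sum_\alpha c_\alpha z^\alpha$ with $0\le\alpha_i<r$ and $\sum_i\alpha_i\le k$. These monomials are orthonormal. Let $f_I$ collect the terms for which $\alpha$ has support $I$.

Apply Lemma 2.2 with the conditional expectation that averages out $z_1$. Then apply it to both resulting parts with $z_2$, and continue. This gives
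$$\|f\|_p^2\le\sum_I(p-1)^{|I|}\|f_I\|_p^2.$$
If $|I|=l$, then $f_I$ has at most $\binom kl$ terms. By Cauchy–Schwarz, $\|f_I\|_\infty^2\le\binom kl\|f_I\|_2^2$. Since $\binom kl(p-1)^l\le p^k$, we obtain $\|f\|_p^2\le p^k\|f\|_2^2$.

Take $p=2t$, and sum over the polynomials in $g$ using the triangle inequality in $L^t$. This proves the moment bound. The tail bound follows from Markov's inequality for $g^t$. ∎

**Proof of Lemma 2.5.** For a PSD matrix $B$, let $\widehat B=B\oplus(\operatorname{tr}B/s)$. This map is linear, and $\|\widehat B\|\le\operatorname{tr}B$. Also $\|\widehat Z_0\|\le1$.

Reveal the $m$ summands of each round one at a time. A summand $B$ in round $c$ contributes the martingale increment $(\widehat B-\widehat Z_{c-1})/m$. Set all increments to zero from the first round $c$ at which $\mathcal G_c$ fails or $\|\widehat Z_{c-1}-\widehat Z_0\|>\epsilon$. This rule is predictable.

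Every increment has norm at most $b/m$. Before stopping, its conditional second moment is at most $b\widehat Z_{c-1}/m^2\preceq2bI/m^2$. The predictable quadratic variation therefore has norm at most $2qb/m$.

If the conclusion fails, the stopped martingale ends with norm greater than $\epsilon$. By Lemma 2.3, this has probability at most
$$2(n+1)\exp\Big(-\frac{\epsilon^2m}{5qb}\Big)\le4ne^{-t}.\qquad∎$$

## B Norm Estimation

### B.1 Proof of Lemma 3.1

The quantity $G_A$ is subadditive over the columns of $U$, so we may assume that $U$ is a vector. Let $T$ be the tensor of absolute values of its entries.

Fix $A$ with $|A|=k$. For $\alpha\in\{0,\dots,r-1\}^d$, let $W_\alpha$ be the set of words in $[d]^A$ in which each letter $i$ occurs $\alpha_i$ times modulo $r$. These are exactly the words whose monomial in $z$ equals $z^\alpha$. By orthonormality of the monomials, and because $|H_{a,i}|=1$,

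$$G_A\le\sum_{i'\in[d]^{[q]\setminus A}}\ \sum_\alpha\Big(\sum_{i\in W_\alpha}T(i,i')\Big)^2.\tag{4}$$

**General $r$.** A word in $W_\alpha$ has letter counts $\alpha+r\beta$, where $\beta$ is a nonnegative integer vector. The sum $l$ of the entries of $\beta$ is determined by $\alpha$, and $l\le\lfloor k/r\rfloor$. There are at most $d^l$ such vectors, and each corresponds to at most $k!$ words. Cauchy–Schwarz in (4) gives
$$G_A\le k!\,d^{\lfloor k/r\rfloor}\|T\|_2^2.$$
Since $\binom{q-1}{k-1}k!\le kq^{k-1}$, this proves the lemma when $\Delta=d$. It also covers $r>q$, where $\lfloor k/r\rfloor=0$.

**The case $r=2\le q$.** Let $\operatorname{tr}_{cc'}$ be the map that sets the indices in modes $c$ and $c'$ equal and sums over their common value. Put $\theta=d+q=q\Delta$. For every tensor $V$ with at most $q$ modes, and every mode $c$ of $V$,

$$\sum_{c'\ne c}\|\operatorname{tr}_{cc'}V\|_2^2\le\theta\,\|V\|_2^2.\tag{5}$$

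This is a standard singlet monogamy bound (see Kay et al., 2009). To verify it, note that $\operatorname{tr}_{cc'}\operatorname{tr}_{cc'}^*=dI$. For $c''\ne c'$, the map $\operatorname{tr}_{cc'}\operatorname{tr}_{cc''}^*$ only relabels a mode, so it has norm $1$. The block Gram matrix of the maps $\operatorname{tr}_{cc'}$ therefore has norm at most $d+q$, which gives (5).

For a matching $\mathcal M$ on $[q]$, let $\operatorname{tr}_{\mathcal M}$ contract all of its pairs. Applying (5) one pair at a time gives

$$\sum_{|\mathcal M|=l}\|\operatorname{tr}_{\mathcal M}T\|_2^2\le\frac{(q\theta)^l}{l!}\|T\|_2^2,\qquad\sum_{\substack{|\mathcal M|=l\\ \mathcal M\text{ covers }c}}\|\operatorname{tr}_{\mathcal M}T\|_2^2\le\frac lq\cdot\frac{(q\theta)^l}{l!}\|T\|_2^2.\tag{6}$$

For the second bound, contract the pair containing $c$ first, and apply the first bound to the other $l-1$ pairs.

Now regard $\alpha$ as a set of $u=k-2l$ letters. Every word in $W_\alpha$ arises, in at least one way, from three choices:

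- a matching $\mathcal M$ of $l$ pairs inside $A$;
- an ordering $w$ of $\alpha$ on the other $u$ positions;
- one letter for each pair.

Since $T\ge0$, the inner sum in (4) is at most $\sum_{\mathcal M,w}(\operatorname{tr}_{\mathcal M}T)(w,i')$. This sum has $k!/(2^ll!)$ terms. For fixed $\mathcal M$, distinct triples $(\alpha,w,i')$ index distinct entries of $\operatorname{tr}_{\mathcal M}T$. Cauchy–Schwarz therefore gives
$$G_A\le\sum_{l\le k/2}\frac{k!}{l!}\sum_{\mathcal M\text{ in }A,\ |\mathcal M|=l}\|\operatorname{tr}_{\mathcal M}T\|_2^2.$$

It remains to sum over the sets $A\ni c$ of size $k$. A matching that covers $c$ lies in at most $q^u/u!$ of them. Any other matching lies in at most $\frac uq\cdot q^u/u!$ of them. By (6),
$$\sum_{A\ni c,\ |A|=k}G_A\le\sum_{l\le k/2}\frac{l+u}q\cdot\frac{k!}{u!\,l!\,l!}\,q^u(q\theta)^l\,\|T\|_2^2\le k\,3^kq^{k-1}\Delta^{\lfloor k/2\rfloor}\|T\|_2^2.$$
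The last step uses $q^u(q\theta)^l=q^k\Delta^l$ and the multinomial theorem. Finally, $k3^k\le6^k$. ∎

### B.2 Proof of Theorem 3.2

Assume $\|U\|_F=1$, and let $Y=\|SU\|_F^2$. Since $\mathbb E\xi_c(a)=1$, equation (3) gives $\mathbb E[Y|D]=1$. Moreover,
$$\mathbb E\,\xi_c(a)\xi_c(a')\le1+\frac dm\mathbf 1[a=a'].$$
Multiplying over the independent modes and expanding the product gives
$$\mathbb E[Y^2|D]\le\sum_{A\subseteq[q]}m^{-|A|}\,\mathbb E_a\,g_A(a)^2,$$
where $a$ is uniform in $[d]^A$. The empty set contributes $1$.

Let $|A|=k\ge1$. Lemma 2.4 with $t=2$ gives
$$\mathbb E_D\,g_A(a)^2\le16^k\big(\mathbb E_D\,g_A(a)\big)^2\le16^kG_A\,\mathbb E_D\,g_A(a).$$
Also $\mathbb E_a\,g_A(a)=1$ for every $D$. Hence $\operatorname{Var}Y\le\sum_{A\ne\emptyset}(16/m)^{|A|}G_A$. Summing Lemma 3.1 over $c$, we obtain $\operatorname{Var}Y\le\eta(96q/m)$, where
$$\eta(x)=\sum_{k=1}^qx^k\Delta^{\lfloor k/r\rfloor}.$$

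If both $x$ and $x^r\Delta$ are at most $1/2$, then
$$\eta(x)\le\frac1{(1-x)(1-x^r\Delta)}-1\le4(x+x^r\Delta).$$
Consequently, for every $y\ge1$,

$$1/x\ge8F(y)\quad\Longrightarrow\quad\eta(x)\le1/y.\tag{7}$$

Take $y=1/(\epsilon^2\delta)$ and apply Chebyshev's inequality. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3.3

**Part 1.** If $m>d/4$, the bound follows from $d\ge q/\epsilon^2$. Assume $m\le d/4$.

Let $x_1,\dots,x_q$ be independent and uniform on the real unit sphere. By averaging, there are fixed matrices $S_c$ for which $\prod_c\|S_cx_c\|_2^2\in1\pm\epsilon$ with probability at least $1/2$ over the $x_c$.

As a real linear map, $S_c$ factors through an orthogonal projection $Q_c$ of rank $2m$. The variable $\beta_c=\|Q_cx_c\|_2^2$ has distribution $\operatorname{Beta}(m,d/2-m)$, and it is independent of the direction of $Q_cx_c$. Thus $-\ln\beta_c$ has the law of $\sum_{i=m}^{d/2-1}E_i/i$, where the $E_i$ are independent standard exponentials. This law is log-concave and has variance at least $1/(2m)$.

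It follows that $\sum_c\ln\beta_c$ is log-concave with variance at least $q/(2m)$. A log-concave density on the line is at most the reciprocal of its standard deviation. Given the directions, success requires this sum to lie in an interval of length $\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. Therefore $1/2\le3\epsilon\sqrt{2m/q}$, which is the claim.

**Part 2.** If $3^r\ge d$, then $(qd/\epsilon^2)^{1/r}\le3q/\epsilon^2$, and Part 1 applies. Assume $3^r\le d-1$.

Let $L=\lfloor q/r\rfloor$. Take the tensor product of $L$ copies of $d^{-1/2}\sum_ie_i^{\otimes r}$, with a standard basis vector in each remaining mode. The diagonal $D$ fixes each copy. The squared norm of the sketch is therefore a product $Y_1\cdots Y_L$ of independent copies of
$$Y=\frac d{m^r}\Big|\Big\{u\in[m]^r:\sum_{c=1}^rJ_{c,u_c}=0\Big\}\Big|=1+\sum_{i\ne0}\prod_{c=1}^r\mu_c(i),$$
where $\mu_c(i)=\frac1m\sum_uH_{J_{c,u},i}$. This variable has mean $1$ and variance $\sigma^2=(d-1)/m^r$.

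If $\sigma^2>2$, then $\Pr[Y\ne0]\le m^r/d<1/2$, and the estimator fails. So assume $\sigma^2\le2$.

For nonzero $i_1,\dots,i_4$, the moment $\mathbb E\prod_{a=1}^4\mu_c(i_a)$ is:

- at most $3m^{-2}$ if all four indices are equal;
- $m^{-2}$ if they form two different pairs;
- $m^{-3}$ if they are distinct and sum to zero;
- zero otherwise.

Hence
$$\mathbb E(Y-1)^4\le\Big(\frac{3^r}{d-1}+3+\sigma^2\Big)\sigma^4\le6\sigma^4.$$

Let $l=\min(L,\lfloor2/\sigma^2\rfloor)$, so that $\min(L\sigma^2,1)\le l\sigma^2\le2$. Put $W=Y_1\cdots Y_l$. Its variance $v$ is at least $l\sigma^2$. Lemma 2.2 gives $\|Y\|_4^2\le1+8\sigma^2$. Applied to the martingale of partial products, the same lemma gives
$$\|W-1\|_4^2\le8l\sigma^2(1+8\sigma^2)^l\le8e^{16}v.$$

Condition on the product $w$ of the remaining $L-l$ factors. Then
$$\|wW-1\|_2^2=w^2v+(w-1)^2\ge\frac v{1+v}\ge\frac12\min(L\sigma^2,1).$$
Also,
$$\|wW-1\|_4\le w\|W-1\|_4+|w-1|\le C_1\|wW-1\|_2$$
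for an absolute constant $C_1\ge1$. By the Paley–Zygmund inequality,
$$|wW-1|^2\ge\tfrac18\min(L\sigma^2,1)$$
with probability at least $9/(16C_1^4)$. Let $\delta_0$ be half of this number.

Since $\epsilon^2<1/8$, an $(\epsilon,\delta_0)$-norm estimator must satisfy $L\sigma^2\le8\epsilon^2$. This gives $m^r\ge qd/(32r\epsilon^2)$. The claim follows because $(32r)^{1/r}\le8$. ∎

### C.2 Proof of Theorem 3.4

We group columns by a large entry, as in the sparsity lower bounds of Nelson and Nguyen (2013).

Let $X$ have the columns $(e_u+e_v)/\sqrt2$ for all $u\ne v$. Put $\gamma=2^{-1/q}$, and call a column $R_u$ *good* if $\|R_u\|_2^2\ge\gamma$. By the hypothesis for $e_u$, each column is good with probability at least $9/10$. We can therefore fix an outcome $R$ for which at least half the columns are good and $\|(RX)^{\otimes q}\|_F^2\le\frac32\|X^{\otimes q}\|_F^2$.

Every good column has an entry of modulus at least $\sqrt{\gamma/\zeta}$. Group the good columns by the row of one such entry and its quadrant in $\mathbb C$. Some group has size $g\ge d/(8m)\ge5\zeta$. Projecting that entry on the bisector of the quadrant shows that the mean column $\bar R$ of the group satisfies $\|\bar R\|_2^2\ge\gamma/(2\zeta)$.

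Let $N\ge\gamma$ be the mean squared column norm in the group. The average of $\|R_u+R_v\|_2^2/2$ over distinct $u,v$ in the group is
$$N+\frac{g\|\bar R\|_2^2-N}{g-1}\ge\gamma\Big(1+\frac1{4\zeta}\Big).$$
These pairs form at least a $1/(128m^2)$ fraction of all pairs. By Jensen's inequality,
$$\frac32\ge\frac1{128m^2}\cdot\frac12\Big(1+\frac1{4\zeta}\Big)^q.$$
Taking logarithms proves the theorem. ∎

## D Proof of Theorem 3.5

**Step 1: all marginals are flat.** There are at most $(qd)^k$ pairs $(A,a)$ with $|A|=k$. By Lemma 2.4, except with probability $\sum_{k\ge1}(qde^{-t})^k\le\delta/9$,

$$g_A(a)\le(2et)^{|A|}G_A\qquad\text{for all }A\ne\emptyset\text{ and all }a.\tag{8}$$

Fix a diagonal $D$ that satisfies (8).

**Step 2: flatness survives sampling.** Define
$$Z_c=\mathbb E_j\Big[y_j^*y_j\prod_{c'\le c}\xi_{c'}(j_{c'})\Big],\qquad B_c(a)=\mathbb E_j\Big[y_j^*y_j\prod_{c'<c}\xi_{c'}(j_{c'})\ \Big|\ j_c=a\Big].$$
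By (3), $Z_0=U^*U$ and $Z_q=(SU)^*(SU)$. The PSD matrices $B_c(a)$ depend only on $P_1,\dots,P_{c-1}$, and

$$Z_{c-1}=\frac1d\sum_{a\in[d]}B_c(a),\qquad Z_c=\frac1m\sum_{u=1}^mB_c(J_{c,u}).\tag{9}$$

We bound the $t$-th moment of $\operatorname{tr}B_c(a)$ by adding one index tuple at a time, in the manner of Janson et al. (2004). For any mode $c'$ and any $a_1,\dots,a_t\in[d]$,

$$\mathbb E\prod_{h=1}^t\xi_{c'}(a_h)\le\prod_{h=1}^t\Big(1+\frac dm\sum_{h'<h}\mathbf 1[a_{h'}=a_h]\Big).\tag{10}$$

To see this, expand the first $h-1$ factors into indicators of events $J_{c',u}=a_{h'}$, and condition on one term. The samples left free contribute at most $1$ to the mean of $\xi_{c'}(a_h)$. Each sample fixed to the value $a_h$ contributes $d/m$. Induction on $h$ gives (10).

Now write $(\operatorname{tr}B_c(a))^t$ as an average over tuples $j^1,\dots,j^t$ whose $c$-th coordinates equal $a$. Apply (10) in every mode $c'<c$. For fixed $j^1,\dots,j^{h-1}$, the factor belonging to $j^h$ has average
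$$\mathbb E_j\Big[\|y_j\|_2^2\prod_{c'<c}\Big(1+\frac dm\sum_{h'<h}\mathbf 1[j^{h'}_{c'}=j_{c'}]\Big)\ \Big|\ j_c=a\Big]\le\sum_{A\subseteq[c-1]}\Big(\frac tm\Big)^{|A|}\max_{a'}g_{A\cup\{c\}}(a').$$
By (8) and Lemma 3.1, the right side is at most
$$b_0:=\sum_{k=1}^q\Big(\frac tm\Big)^{k-1}(12et)^kq^{k-1}\Delta^{\lfloor k/r\rfloor}s=\frac{ms}{tq}\,\eta\Big(\frac{12et^2q}m\Big).$$

This bound does not depend on the earlier tuples. Averaging over $j^t,j^{t-1},\dots,j^1$ in that order gives $\mathbb E(\operatorname{tr}B_c(a))^t\le b_0^t$.

Put $b=eb_0$. By Markov's inequality and a union bound, $\operatorname{tr}B_c(a)\le b$ holds for all $c$ and $a$, except with probability $qde^{-t}\le\delta/10$.

**Step 3: the martingale.** By (9), Lemma 2.5 applies with $\mathcal G_c=\{\max_a\operatorname{tr}B_c(a)\le b\}$. Its condition $m\ge5qbt/\epsilon^2$ is equivalent to
$$\eta\Big(\frac{12et^2q}m\Big)\le\frac{\epsilon^2}{5es}.$$
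By (7), this holds when $m\ge96e\,qt^2F(5es/\epsilon^2)$. Since $F(5ey)\le5eF(y)$, it suffices to take $C=480e^2$. The total failure probability is at most $\delta/9+\delta/10+4ne^{-t}<\delta$. ∎

## E Spectral Approximation of Kernels

### E.1 Proof of Lemma 4.1

Take $t=\lceil C_2\ln(2qdns/(\epsilon\delta))\rceil$. Let $m$ be the smallest power of two above $C_3qst^3/\epsilon^2$. We choose $C_3$ large, and then $C_2$ large in terms of $C_3$.

Condition on the conclusion of Theorem 3.5 with parameter $s'$ and failure probability $\delta/2$. Then $U_1=SU/\sqrt2$ satisfies $\|U_1\|\le1$ and $\|U_1\|_F^2\le s'$. Define $U_c=(R_c\times I)U_{c-1}$ for $c=2,\dots,q$, so that $\Pi_qU=\sqrt2\,U_q$.

Given $U_{c-1}$ and the signs of $R_c$, the matrix $U_c^*U_c$ is an average of $m$ i.i.d. PSD matrices with mean $U_{c-1}^*U_{c-1}$. Each of their $m^2$ possible values has trace
$$\|(H'_{a,\star}D'\times H'_{a',\star}D''\times I)U_{c-1}\|_F^2$$
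for some $a,a'\in[m]$. As a function of the signs, this is a sum of squared moduli of polynomials of degree two, and its mean is $\|U_{c-1}\|_F^2$. By Lemma 2.4, all these traces are at most $(2et)^2\|U_{c-1}\|_F^2$, in every round, except with probability $qm^2e^{-2t}$.

Apply Lemma 2.5 with $b=2s'(2et)^2$. By induction on $c$, its events $\mathcal G_c$ all hold and $\|U_c\|_F^2\le2s'$. It follows that $\|U_q^*U_q-U_1^*U_1\|\le\epsilon$. The failure probability of this stage is at most $qm^2e^{-2t}+4ne^{-t}\le\delta/2$.

The two stages together have error at most $3\epsilon$, and $\|\Pi_qU\|_F^2\le4s'$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

### E.2 Proof of Theorem 4.2

Let $U=\Phi(K+\lambda I)^{-1/2}$. Then $\|U\|\le1$ and $\|U\|_F^2=s_\lambda\le s$. Apply Lemma 4.1 to $U$. Then apply an independent ordinary SRHT, using Theorem 3.5 with $q=1$ for the matrix $\Pi_qU/2$.

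After rescaling $\epsilon$ and $\delta$ by constants, the composite map $\Pi$ has $\widetilde O(s/\epsilon^2)$ rows and satisfies
$$\|(\Pi U)^*(\Pi U)-U^*U\|\le\epsilon/2.$$
Multiplying on both sides by $(K+\lambda I)^{1/2}$ gives
$$(1-\epsilon/2)(K+\lambda I)\preceq(\Pi\Phi)^*(\Pi\Phi)+\lambda I\preceq(1+\epsilon/2)(K+\lambda I).$$

Let $Z$ consist of the real part of $\Pi\Phi$ stacked on its imaginary part. Then $\|Zv\|_2=\|\Pi\Phi v\|_2$ for every real $v$, so (1) holds. Each column costs $O(d\log d+qm\log m)$ operations, with $m=\widetilde O(qs/\epsilon^2)$. ∎

### E.3 Proof of Theorem 5.1

Split $U=\Phi(K+\lambda I)^{-1/2}$ into blocks $U_0,\dots,U_q$ by degree. Keep the single row $U_0$. Apply $\Pi_j$ to block $j\ge1$, using the same $D$, with $r=q+1$, for every degree.

For each nonzero block, put $\tau_j=\|U_j\|_F^2/s$, so that $\sum_j\tau_j\le1$. The matrix $U_j(U_j^*U_j+\tau_jI)^{-1/2}$ has norm at most $1$ and squared Frobenius norm at most $s$. Lemma 4.1 gives
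$$-\epsilon(U_j^*U_j+\tau_jI)\preceq(\Pi_jU_j)^*(\Pi_jU_j)-U_j^*U_j\preceq\epsilon(U_j^*U_j+\tau_jI).$$
Applied to $U_j/\|U_j\|_F$ with $s'=1$, the lemma also gives $\|\Pi_jU_j\|_F^2\le4\|U_j\|_F^2$. A union bound over these at most $2q$ events requires no independence between the degrees.

Summing over $j$, the stacked sketch has Gram matrix within $2\epsilon$ of $U^*U$, and squared Frobenius norm at most $4s$. We finish with an ordinary SRHT as in Appendix E.2. The cost per point is
$$O(d\log d)+\sum_{j\le q}\widetilde O(j^2s/\epsilon^2)=\widetilde O(d+q^3s/\epsilon^2).\qquad∎$$

### E.4 Proof of Corollary 5.2

We use the usual Taylor truncation, as in Ahle et al. (2020). Let $\widetilde K$ be the generalized polynomial kernel with $\alpha_j=1/\sqrt{j!}$ and $v_i=e^{-\|x_i\|_2^2/2}$.

The matrix $K-\widetilde K$ is PSD, with trace at most $n\sum_{j>q}\rho^j/j!$. This is at most $\epsilon\lambda/4$ for some $q=O\big(\rho+\log(2+n/(\epsilon\lambda))\big)$. Hence
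$$(1-\epsilon/4)(K+\lambda I)\preceq\widetilde K+\lambda I\preceq K+\lambda I,$$
and the statistical dimension of $\widetilde K$ is at most $s_\lambda$. Applying Theorem 5.1 to $\widetilde K$ with accuracy $\epsilon/4$ proves the corollary. ∎
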